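# Finding Good Proofs for $\mathcal{EL}$ Entailments Is Undecidable When Arbitrary $\mathcal{EL}$ Lemmas Are Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the proofs that a polynomial-time reasoner for the Description Logic $\mathcal{EL}$ offers for an entailment, one of minimal tree size or depth can be selected efficiently. This does not say how good the selected proof is among all proofs. We study this question when an intermediate conclusion may be any $\mathcal{EL}$ concept inclusion and a step may be any sound inference with at most $d$ premises. Our measures count sentences and ignore their length. For every fixed $d\ge2$, we show that it is undecidable whether an entailment has a proof of at most a given size, tree size, or depth, although entailments and proofs can be checked in polynomial time. For tree size, no algorithm can even separate a linear optimum from an exponential one. Hence every algorithm that produces such proofs, whatever its running time, returns exponentially larger proof trees than necessary on infinitely many inputs.

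## 1 Introduction

A reasoner for a Description Logic (DL) can explain a consequence of an ontology by displaying a proof. One consequence usually has many proofs, which differ widely in how much the user has to read. There are two ways of looking for a good one. One can fix a calculus, such as that of the $\mathcal{EL}$ reasoner ELK [12], and search among its proofs. Alternatively, one can start from the axioms responsible for the consequence and divide this large inference into small ones by inventing lemmas, as Horridge, Parsia and Sattler do [11].

The first approach was analyzed by Alrabbaa, Baader, Borgwardt, Koopmann and Kovtunova [2,3]. They model a reasoner as a *deriver*, which supplies a finite set of inference steps, and determine the complexity of assembling an optimal proof from these steps. For polynomial derivers, minimizing the size of a proof is NP-complete, whereas tree size, depth, and all other monotone recursive measures in their sense can be minimized in polynomial time. How the choice of calculus affects $\mathcal{EL}$ proofs has since been examined experimentally [4].

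These optima are relative to the deriver, but the underlying notion of proof admits every sound inference. We therefore ask what is lost by fixing a deriver, and whether a better deriver could avoid the loss. Some restriction on steps is needed, since otherwise every entailment has a one-step proof. We bound the number of premises of a step by a constant $d\ge2$ and allow all $\mathcal{EL}$ concept inclusions as lemmas. For every such $d$, we obtain the following (see Table 1).

- It is undecidable whether an entailment has a proof of size, tree size, or depth at most $q$. This holds for a fixed $q$ that depends on $d$ and the measure (Theorem 10).
- No algorithm separates entailments from $O(n)$ axioms that have a proof of tree size $O(n)$ from those that require tree size $2^{\Omega(n)}$ (Theorem 8).
- Every computable deriver with at most $d$ premises per step misses the optimal tree size exponentially on infinitely many inputs. The same loss results from any computable bound on the length of lemmas (Corollary 9).

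The measures count the sentences in a proof, as in [3], and the exponential gap is shown for tree size only. If lemmas may be written in the more expressive DL $\mathcal{ALC}$, then all three optima are computable (Proposition 4).

**Table 1.** Deciding whether a proof of measure at most $q$ exists, with $q$ in binary. The two middle columns give known worst cases over all derivers of the respective kind.

| Measure | Polynomial deriver | Exponential deriver | All $\mathcal{EL}$ steps with at most $d$ premises |
|---|---|---|---|
| Size | NP [2] | NExpTime [2] | undecidable [Th. 10] |
| Tree size | P [2] | PSpace [3] | undecidable, with exponential gap [Th. 8, 10] |
| Depth | P [3] | ExpTime [3] | undecidable [Th. 10] |

The closest earlier result known to us is Buss's theorem that provability with a given number of lines is undecidable for the first-order sequent calculus [7]. There, provability itself is undecidable, whereas here it is in P. For propositional calculi, approximating proof length is NP-hard [1,5], but for a calculus such as resolution the optimum can be found by exhaustive search.

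Our reduction forces a lemma to encode a computation by matching it against a shifted copy of itself. This idea is known as *shifted pairing* [10] from work on simultaneous rigid $E$-unification, whose undecidability is due to Degtyarev and Voronkov [8]. Removing a subtree and charging the remainder with a smaller instance resembles the lower-bound method of Ehrenfeucht and Zeiger for regular expressions [9]. The difficulty in our setting is that no proof skeleton is prescribed, so the lower bound has to withstand arbitrary lemmas in arbitrary order.

The appendix contains the full proof of this lower bound.

## 2 Preliminaries

*Concepts* of $\mathcal{EL}$ are formed from concept names and $\top$ using $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. A *GCI* has the form $C\sqsubseteq D$, and a *TBox* is a finite set of GCIs, called its *axioms*. Entailment $\mathcal T\models\eta$ has its usual first-order meaning and is decidable in polynomial time [6]. A TBox is a *justification* for $\eta$ if it entails $\eta$ and no proper subset does.

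We view concepts as trees. The *conjuncts* of a concept are the names and existential restrictions at its top level. We use three standard facts.

- The truth of a concept at an element depends only on the part of the interpretation reachable from that element, and is preserved by homomorphisms.
- Substituting concepts for concept names preserves entailment.
- Every TBox $\Lambda$ and concept $E$ have a *canonical model* $(K,r)$. This is a model $K$ of $\Lambda$ such that, for all concepts $X$, we have $r\in X^K$ iff $\Lambda\models E\sqsubseteq X$. Symbols not occurring in $\Lambda$ or $E$ are empty in $K$ [13].

### 2.1 Proofs

We use the notion of proof from [3], with a bound on the number of premises.

**Definition 1 (Proof).** A *proof* of $\eta$ from $\mathcal T$ is a finite acyclic hypergraph whose vertices are labeled by GCIs, subject to the following conditions.

- For each hyperedge $(S,v)$, called a *step*, the labels of the *premises* in $S$ entail the label of $v$. The set $S$ may be empty.
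- Each vertex is the conclusion of at most one step. Vertices that conclude no step are *leaves*, and are labeled by axioms of $\mathcal T$.
- Exactly one vertex, the *sink*, is not a premise of any step. Its label is $\eta$.

It is a *$d$-proof* if every step has at most $d$ premises, and a *tree proof* if every vertex is a premise of at most one step. A tree proof is *read-once* if each axiom of $\mathcal T$ labels exactly one leaf.

Labels may contain symbols that do not occur in $\mathcal T$. Every $d$-proof unravels into a tree $d$-proof. Where no confusion arises, we identify vertices with their labels.

### 2.2 Derivers

A *deriver* maps an entailment to a finite set of sound steps from which a proof of it can be assembled. Proofs assembled from these steps are *admissible*. We only need derivers for GCIs between concept names. If axioms in side conditions are counted as premises, the $\mathcal{EL}$ rules of ELK have at most two premises. In particular, $d$-proofs of such entailments exist for all $d\ge2$.

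## 3 Measuring Proofs Without a Deriver

The *size* of a proof is its number of vertices, and its *tree size* is the size of its unraveling. Its *depth* is the largest number of steps on a branch. From now on, $d\ge2$ is fixed.

**Definition 2 (Optimal Proof).** For one of these measures $\mathfrak m$, the problem $\mathsf{OP}_d(\mathfrak m)$ asks, given an $\mathcal{EL}$ entailment $\mathcal T\models\eta$ and a number $q$, whether it has a $d$-proof $\mathcal P$ with $\mathfrak m(\mathcal P)\le q$.

These problems are recursively enumerable, since steps can be checked. The following count relates them to read-once proofs.

**Lemma 3.** *A $d$-proof with at least $m$ leaves has size at least $(dm-1)/(d-1)$. If equality holds, then it is a tree with exactly $m$ leaves. The unraveling of a $d$-proof of depth $q$ has at most $d^q$ leaves.*

*Proof.* Suppose there are $n$ vertices, of which $\ell\ge m$ are leaves. All vertices except the sink are premises, so $n-1\le d(n-\ell)\le d(n-m)$. Equality requires that $\ell=m$ and that no vertex is a premise twice. The last claim follows by induction on $q$. ∎

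In a logic that can merge axioms, this count determines the optimum.

**Proposition 4.** *If labels may be $\mathcal{ALC}$ GCIs, then the optimal size, tree size and depth of a $d$-proof are computable.*

*Proof.* Compute the least cardinality $m$ of a subset of $\mathcal T$ that entails $\eta$. If $m\le1$, some proof with at most one step is optimal. Otherwise, recall that GCIs $C_i\sqsubseteq D_i$ are jointly equivalent to the single GCI $\top\sqsubseteq\bigsqcap_i(\neg C_i\sqcup D_i)$. Hence every tree with $m$ leaves and branching at most $d$ can be labeled as a proof. By Lemma 3, the optimal size and tree size are $\lceil(dm-1)/(d-1)\rceil$, and the optimal depth is $\lceil\log_d m\rceil$. ∎

In $\mathcal{EL}$, an axiom may have to be used repeatedly. For $\alpha\in\mathcal T$, let $\mathsf{use}(\mathcal T,\alpha)$ be the least number of *$\alpha$-leaves*, that is, leaves labeled $\alpha$, in a tree $d$-proof of the conclusion under consideration.

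## 4 Undecidability Results

We first give a construction that wraps one entailment inside another. Depending on the answer to an undecidable question, it either preserves read-once proofs or multiplies $\mathsf{use}$ by at least a constant factor greater than one. Iterating it gives the result for tree size, and applying it once gives the results for size and depth.

### 4.1 The General Construction

Let $\Gamma$ be a finite alphabet containing $\square$ and $\checkmark$, and let $\Delta$ be a set of rewriting rules $ab\to a'b'$ over $\Gamma$. Given $w\in\Gamma^+$, a word is *reachable* if it can be obtained by rewriting from $w\square^n$ for some $n\ge1$. We say that $w$ is *accepted* if a word in $\checkmark^+$ is reachable.

We fix $\Gamma$ and $\Delta$ for which acceptance is hard for the recursively enumerable sets. For instance, take a universal Turing machine on a one-sided tape and write its state into the scanned cell. Let $\Delta$ contain its moves, together with $ab\to\checkmark\checkmark$ and $ba\to\checkmark\checkmark$ whenever $a$ is $\checkmark$ or carries the halting state.

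A word over $\Gamma^2$ has an *input* and an *output*, formed by its first and second components. A *block* is a word $(a,a)$ with $a\in\Gamma$, or a word $(a,a')(b,b')$ with $ab\to a'b'\in\Delta$. The input of a concatenation of blocks rewrites to its output in zero or more steps.

An *instance* is a nonempty justification $\mathcal T'$ for a GCI $A'\sqsubseteq B'$ between concept names, in which every left-hand side contains a concept or role name. Given an instance and a word $w$, we introduce the following fresh symbols:

- concept names $A,B,P,L,S,W_0,W_1,\mathsf{End}$, and markers $Z_\gamma$ described below;
- roles $s,c,u$;
- further roles called *gates*, namely $h,e,f_1,\dots,f_{d-1}$ and the *tiles* $(a,b,p)\in\Gamma^2\times\{0,1\}$.

We call $p$ the *parity* of the tile $(a,b,p)$, and put $\tau:=(\checkmark,\checkmark,0)$. For a gate $g$, write
$$g^?:=\exists g.A',\qquad g^!:=\exists g.B'.$$
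The concept $X^?$ arises from $X$ by replacing every $g^!$ with $g^?$. Thus the single GCI $A'\sqsubseteq B'$ entails $X^?\sqsubseteq X$ for all $X$. For $\beta=(a_1,b_1)\cdots(a_m,b_m)$, let
$$\mathsf{row}_p(\beta,X):=\exists c.\big((a_1,b_1,p)^!\sqcap\exists c.(\cdots\exists c.((a_m,b_m,p)^!\sqcap X)\cdots)\big).$$
Let $\bar w$ be the word with input and output $w$. The TBox $\mathcal G$ consists of the following axioms, for all $a,b\in\Gamma$, $p\in\{0,1\}$ and $1\le m\le d-2$.

$$
\begin{aligned}
A&\sqsubseteq h^?\sqcap\exists u.\Theta^?\sqcap\mathsf{row}_0(\bar w,L)^?\sqcap\exists s.(P\sqcap\exists u.\Theta^?)&&(1)\\
P&\sqsubseteq W_0\sqcap\exists s.\big(e^?\sqcap W_1\sqcap\exists s.(e^?\sqcap P)\big)&&(2)\\
W_p&\sqsubseteq\textstyle\bigsqcap_{\beta\text{ a block}}\mathsf{row}_p(\beta,W_p\sqcap\mathsf{End})^?&&(3)\\
L&\sqsubseteq\mathsf{row}_0((\square,\square),L\sqcap\mathsf{End})^?&&(4)\\
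(a,b,p)^!&\sqsubseteq\textstyle\bigsqcap_{b'\in\Gamma}(b,b',1-p)^?&&(5)\\
\tau^!\sqcap\mathsf{End}&\sqsubseteq S&&(6)\\
\exists c.(\tau^!\sqcap S)&\sqsubseteq S\sqcap e^?&&(7)\\
\exists s.(e^!\sqcap S)&\sqsubseteq S\sqcap e^?\sqcap f_1^?&&(8)\\
A\sqcap f_m^!&\sqsubseteq f_{m+1}^?&&(9)\\
h^!\sqcap f_{d-1}^!\sqcap\textstyle\bigsqcap_\gamma\exists u.Z_\gamma&\sqsubseteq B&&(10)
\end{aligned}
$$

Here $\gamma$ ranges over the axioms (2)–(8), and $\Theta$ is the conjunction of their left-hand sides. Each such $\gamma$ has its own marker $Z_\gamma$ as a further conjunct on the right, which is not displayed. The markers only serve to make all axioms necessary. We put $\mathcal T:=\mathcal T'\cup\mathcal G$.

**Lemma 5.** *For every $w$, the TBox $\mathcal T$ with conclusion $A\sqsubseteq B$ is an instance.*

*Proof.* In a model of $\mathcal T$, each $g^?$ implies $g^!$. An element $x_0$ of $A$ has an $s$-successor $x_1$ in $W_0$. The block $(\checkmark,\checkmark)$ and axioms (6) and (7) give $S\sqcap e^!$ at $x_1$. Then (8) and (9) give $f_{d-1}^!$ at $x_0$. The $u$-successor of $x_0$ in $\Theta$ receives all markers, so (10) yields $B$.

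To see that an axiom of $\mathcal G$ is necessary, take one element with all concept names and all role loops, and make $B$ empty. This is a countermodel for omitting (10). For (1), also make $h$ empty. For $\gamma$ among (2)–(8), make $Z_\gamma$ empty instead, and for (9) make $f_{m+1},\dots,f_{d-1}$ empty.

For $\alpha\in\mathcal T'$, take a model of $\mathcal T'\setminus\{\alpha\}$ with an element $r$ in $A'$ but not in $B'$, in which the fresh symbols are empty. Add an element that belongs exactly to the fresh concept names other than $B$, has loops for $s,c,u$, and has $r$ as its successor for every gate. The result satisfies $\mathcal T\setminus\{\alpha\}$ and violates $A\sqsubseteq B$. ∎

The derivation just given uses $A'\sqsubseteq B'$ several times. An accepting computation allows all these uses to be placed in one step.

**Lemma 6.** *If $w$ is accepted, then every read-once $d$-proof of $A'\sqsubseteq B'$ from $\mathcal T'$ extends to one of $A\sqsubseteq B$ from $\mathcal T$. The shape of the extension does not depend on $w$. One new step has $d$ premises, and each other new step has two premises, at least one of which is a leaf.*

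*Proof.* Choose words $v_0=w\square^n,v_1,\dots,v_k$, each equal to its predecessor or obtained from it by one rule, such that $k\ge2$ is even and $v_{k-1}=v_k\in\checkmark^+$. Put $v_{-1}:=v_0$, and let $\beta_l$ have input $v_{l-1}$ and output $v_l$. Each $\beta_l$ is a concatenation of blocks. Define
$$R_l:=\mathsf{row}_{l\bmod2}(\beta_l,\mathsf{End}),\qquad C_k:=R_k,\qquad C_l:=R_l\sqcap\exists s.(e^!\sqcap C_{l+1})\quad(l<k),$$
and
$$
\begin{aligned}
C&:=C_0\sqcap\exists u.\Theta,\\
D&:=e^?\sqcap f_1^?\sqcap C_1^?\sqcap\textstyle\bigsqcap_{\gamma\text{ in (5)–(8)}}\exists u.Z_\gamma,\\
Q&:=A\sqcap h^?\sqcap\exists u.\Theta^?\sqcap R_0^?\sqcap\exists s.C^?\sqcap\textstyle\bigsqcap_{\gamma\text{ in (2)–(4)}}\exists u.Z_\gamma.
\end{aligned}
$$

To *apply* a GCI to a concept means to add its right-hand side at a node where its left-hand side holds. If $X'$ arises from $X$ by finitely many applications of the same GCI, then this GCI entails $X\sqsubseteq X'$.

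First, apply the axioms (5)–(8) to $C$, one axiom after another. The axioms (5) add $R_{l+1}^?$ along $R_l$ for each $l<k$. Axioms (6) and (7) propagate $S$ along $R_k$, and (8) propagates it along the $s$-path. This also adds $e^?$ along that path and $f_1^?$ at the root. Each axiom adds its marker at the $u$-successor. We thus derive $C\sqsubseteq D$ by a chain of binary steps that uses each of these axioms once.

Next, consider the $d$ premises $C\sqsubseteq D$, $A'\sqsubseteq B'$ and (9). In a model of them, an element of $Q$ has an $s$-successor in $C$, hence in $D$, and hence in $e^!\sqcap C_1$. So the element itself is in $C$, and therefore in $D$. By (9), it satisfies the left-hand side of (10). This takes one step, and a binary step with (10) gives $Q\sqsubseteq B$.

Finally, applying (1)–(4) to $A$, one axiom after another, produces concepts $A=X_0,X_1,\dots,X_5$ with $\emptyset\models X_5\sqsubseteq Q$. From $Q\sqsubseteq B$, we derive $X_4\sqsubseteq B,\dots,X_0\sqsubseteq B$ by binary steps, each using one of these axioms. ∎

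The next lemma is the main technical result. Put
$$\kappa:=6d+7,\qquad\delta:=\frac1{d\kappa}.$$

**Lemma 7.** *If $w$ is not accepted, then $\mathsf{use}(\mathcal T,\alpha)\ge(1+\delta)\,\mathsf{use}(\mathcal T',\alpha)$ for every $\alpha\in\mathcal T'$.*

The proof is in the appendix, and its idea is as follows. A proof with fewer $\alpha$-leaves must contain a step that performs the whole alternation between $\mathcal G$ and $A'\sqsubseteq B'$. One premise of this step is needed for $\mathcal T'$, and $d-2$ are needed for (9). The remaining premise must apply both at $x_1$ and at $x_0$. At one of these elements, its left-hand side meets rows of the wrong parity, and it can only be matched using rows that an earlier application produced through (5). Each row must then follow from a row closer to the root, so the left-hand side contains an accepting computation.

### 4.2 The Tree Size Measure

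Let $\mathcal T_0(w):=\{A_0\sqsubseteq B_0\}$. Let $\mathcal T_{n+1}(w)$, with conclusion $A_{n+1}\sqsubseteq B_{n+1}$, result from applying the construction to $\mathcal T_n(w)$ and $w$. The number $c_d$ of axioms in $\mathcal G$ does not depend on $w$. Hence $\mathcal T_n(w)$ has $c_dn+1$ axioms and $O(n|w|)$ symbols.

**Theorem 8.** *Let $d\ge2$ and $n\ge1$. If $w$ is accepted, then $\mathcal T_n(w)\models A_n\sqsubseteq B_n$ has a $d$-proof of tree size at most $2c_dn+1$. Otherwise, all its $d$-proofs have tree size at least $(1+\delta)^n$. Thus, for each sufficiently large $n$, no algorithm separates the entailments with optimal tree size at most $2c_dn+1$ from those with optimal tree size at least $(1+\delta)^n$.*

*Proof.* By Lemma 5, the construction can be iterated. If $w$ is accepted, Lemma 6 gives a read-once proof in which every step has at least two premises. It has at most $2(c_dn+1)-1$ vertices. Otherwise, Lemma 7 gives $\mathsf{use}(\mathcal T_n(w),A_0\sqsubseteq B_0)\ge(1+\delta)^n$. A separating algorithm would decide acceptance. ∎

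**Corollary 9.** *Let $d\ge2$, and restrict the available proofs in one of the following ways:*

1. *to the output of an algorithm that returns a $d$-proof for every entailed GCI between concept names;*
2. *to the admissible proofs of a computable deriver with at most $d$ premises per step;*
3. *to the $d$-proofs whose labels have length bounded by a computable function of the input.*

*Then, for infinitely many $n$, there is an entailment with $O(n\log n)$ symbols that has a $d$-proof of tree size $O(n)$, while all its available proofs have tree size $2^{\Omega(n)}$.*

*Proof.* Given $w$, put $n:=2^{|w|}$. In each case, we can decide whether $\mathcal T_n(w)$ has an available proof of tree size below $(1+\delta)^n$. In the last two cases, there are only finitely many trees to inspect, up to renaming additional symbols. A positive answer implies that $w$ is accepted, by Theorem 8. If the answer were positive for all but finitely many accepted words, then acceptance would be decidable. ∎

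### 4.3 Proof Size and Depth

For the other two measures, we pad the TBox until the bounds of Lemma 3 become tight.

**Theorem 10.** *Let $d\ge2$, and let $\mathfrak m$ be size, tree size, or depth. Then $\mathsf{OP}_d(\mathfrak m)$ is complete for the recursively enumerable sets. Hardness holds for a fixed threshold and for justifications with a fixed number of axioms.*

*Proof.* Let $\mathcal T:=\mathcal T_1(w)$ and $\alpha:=(A_0\sqsubseteq B_0)$. To *split* an axiom $C\sqsubseteq D$ means to replace it by a chain
$$C\sqsubseteq N_1,\quad N_1\sqsubseteq N_2,\quad\dots,\quad N_k\sqsubseteq D$$
with fresh concept names.

Consider the proof shape from Lemma 6, and let $q$ be its depth. In each step with fewer than $d$ premises, split a leaf so that the step has exactly $d$ premises. Then split each leaf at distance $i$ from the sink into $d^{q-i}$ axioms, from which it follows by a complete $d$-ary tree. The resulting TBox $\mathcal T^*$ is computable from $w$ and has $d^q$ axioms. If $w$ is accepted, there is a $d$-proof from $\mathcal T^*$ of depth $q$ whose size and tree size are $q':=(d^{q+1}-1)/(d-1)$.

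Select any one link in each chain. Substituting $C$ for the fresh names before it and $D$ for those after it turns this link into the original axiom, and the other links into tautologies. As $\mathcal T$ is a justification, it follows that $\mathcal T^*$ is one too. The substitution also turns a read-once proof from $\mathcal T^*$ into one from $\mathcal T$, where tautologies are derived by steps without premises.

Now suppose that some $d$-proof from $\mathcal T^*$ has depth at most $q$, or size or tree size at most $q'$. It uses all $d^q$ axioms, so its unraveling is read-once by Lemma 3. Hence $\mathsf{use}(\mathcal T,\alpha)=1$, and $w$ is accepted by Lemma 7. ∎

## 5 Conclusion

For $\mathcal{EL}$ proofs with boundedly many premises per step, none of the three standard measures can be optimized over all proofs. A restriction such as the derivers of [2,3] is therefore needed already for computability. For tree size, every computable deriver within the premise bound incurs an exponential loss.

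The short proofs responsible for this contain very long lemmas. If a measure counts all symbols of a proof, its optimum can be found by enumeration, which gives a further reason to study the weighted measures proposed in [3]. We leave open how well size and depth can be approximated, and whether undecidability persists for acyclic terminologies or for lemmas with inverse roles.

## A Appendix

We prove Lemma 7. Throughout, $w$ is not accepted, $\mathcal T=\mathcal T'\cup\mathcal G$, $\alpha\in\mathcal T'$, and $U:=\mathsf{use}(\mathcal T',\alpha)\ge1$.

### A.1 Frames

The symbols introduced for $\mathcal G$ are *outer*. All other symbols, including those not occurring in $\mathcal T$, are *inner*. A concept is inner if all its symbols are. A consequence $C\sqsubseteq D$ of $\mathcal T$ is *inner* if $C$ is inner, and *outer* otherwise.

**Lemma 11.** *If $C\sqsubseteq D$ is an inner consequence, then $D$ is inner and $\mathcal T'\models C\sqsubseteq D$. If it follows from a set of consequences of $\mathcal T$, then it follows from the inner members of this set.*

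*Proof.* Making all outer symbols empty makes every outer consequence true, and does not affect inner concepts. In particular, it turns models of $\mathcal T'$ into models of $\mathcal T$. One such model consists of a single element $\omega$ with all inner concept names and loops for all inner roles. This element satisfies exactly the inner concepts, so $D$ is inner. Both remaining claims follow by emptying the outer symbols in a countermodel. ∎

We may thus assume that inner vertices of a tree proof have only inner premises. Their subtrees are then proofs from $\mathcal T'$.

**Definition 12 (Frame).** A *frame* $F$ consists of a set of *nodes* and an interpretation of the outer concept names and of $s,c,u$ on them. In addition, for each gate $g$, each node has either no $g$-edge, a *pending* one, or an *active* one.

A *state* is a pair $(K,r)$, where $K$ is an interpretation with empty outer symbols and $r\in A'^K\setminus B'^K$. We associate three interpretations with $F$.

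- $F[K,r]$ is the disjoint union of $F$, $K$ and $\omega$, with pending edges leading to $r$ and active edges to $\omega$.
- $F^+$ consists of $F$ and $\omega$, with all gate edges leading to $\omega$.
- $F^-$ is $F^+$ without the pending edges.

The frame is *closed* if $F[K,r]\models\mathcal G$.

Being closed does not depend on the state: $g^?$ says that a $g$-edge is present, and $g^!$ that it is active. There are homomorphisms $F^-\to F[K,r]\to F^+$ that fix all nodes.

In the frames below, all nodes belong to all markers $Z_\gamma$. We write $\Omega$ for a node with all outer concept names, active edges for all gates, and loops as its only $s$-, $c$- and $u$-edges. Together with $\omega$, it forms a model of $\mathcal T$. We use the following facts.

**(F1)** An inner consequence holds in $F^+$, and it holds in $F[K,r]$ iff it holds in $K$. Indeed, with respect to inner symbols, a node is an isolated element without names, which is a model of $\mathcal T'$. An outer consequence can fail only at nodes other than $\Omega$.

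**(F2)** A concept that holds at some node holds at $\Omega$. Hence, if the left-hand side of a consequence of $\mathcal T$ holds at some node, then its right-hand side holds at $\Omega$.

A *grading* of a frame is a coloring of its nodes with two properties. For each $\rho\in\{s,c,u\}$, the color of a node determines the color of all its $\rho$-successors. For each gate $g$, the color of a node determines whether its $g$-edge, if present, is pending or active.

**Lemma 13.** *For every graded frame $F$, color $\chi$ and concept $C$, there is an inner concept $C_\chi$ such that, for all states and all nodes $y$ of color $\chi$,*
$$y\in C^{F[K,r]}\quad\text{iff}\quad y\in C^{F^+}\text{ and }r\in(C_\chi)^K.$$

*Proof.* Consider the occurrences of restrictions $\exists g.E$ in $C$, with $g$ a gate, that lie only below the roles $s,c,u$. A match of $C$ at $y$ stays among the nodes until it reaches these occurrences. For each occurrence, $\chi$ and the roles above it determine whether the edge used is pending, independently of the match. The filler $E$ must hold at $r$ if the edge is pending, and at $\omega$ otherwise. In $F^+$, all fillers must hold at $\omega$, that is, they must be inner. So we let $C_\chi$ be the conjunction of the inner fillers at pending occurrences. ∎

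We now define the frames used in the proof.

**The frame $F_0$** is obtained by unfolding (1)–(4), and all its gate edges are pending.

- It has an infinite $s$-path $x_0,x_1,\dots$, the *spine*. The node $x_0$ is in $A$ and has an $h$-edge. For $i\ge1$, the node $x_i$ is in $W_{(i-1)\bmod2}$, is in $P$ iff $i$ is odd, and has an $e$-edge iff $i\ge2$.
- Below $x_0$ hangs the $c$-path generated by (1) and (4). Below each other $x_i$ hangs the $c$-tree generated by (3).
- Each spine node has a $u$-edge to a node $\theta$. This node has loops for $s,c,u$, all outer concept names except $A$ and $B$, and all gates except $h$.

This frame is closed, because (5)–(10) require active edges. It is graded by one color. Each node of its $c$-trees has exactly one tile. For $i\ge1$, the tiles below $x_i$ have parity $(i-1)\bmod2$, and each $c$-path from $x_i$ to $\mathsf{End}$ spells a concatenation of blocks. Each $c$-path from $x_0$ to $\mathsf{End}$ has output $w\square^n$ with $n\ge1$.

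**The frame $F_1$** is $F_0$ with $\theta$ replaced by $\Omega$.

**The frames $F_g$ and $J_m$** have two nodes, $x$ and $\Omega$. The node $x$ has all outer concept names except $B$, has $\Omega$ as its successor for $s,c,u$, and has active edges for all gates, with these exceptions:

- in $F_g$, for $g\in\{h,f_{d-1}\}$, its $g$-edge is pending;
- in $J_m$, for $0\le m\le d-2$, it has no edges for $f_{m+1},\dots,f_{d-1}$.

The frames $F_g$ are closed, since the left-hand side of (10) fails at $x$ and all other right-hand sides hold. They are graded by giving each node its own color.

### A.2 Extracting Proofs from $\mathcal T'$

We give two ways of turning a proof from $\mathcal T$ into a proof of $A'\sqsubseteq B'$. The first adds no $\alpha$-leaves, but applies only to three frames. Call an outer consequence *harmless* for $F$ if it holds in $F[K,r]$ for every state.

**Lemma 14.** *Let $F$ be $F_0$, $F_h$ or $F_{f_{d-1}}$. In every tree $d$-proof of $A\sqsubseteq B$ from $\mathcal T$, at least $U$ of the $\alpha$-leaves lie outside all subtrees whose sink is harmless for $F$.*

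*Proof.* Delete these subtrees. This removes all leaves from $\mathcal G$, because $F$ is closed, and it does not remove the sink. We relabel the remaining tree, starting from the leaves. Inner labels are kept. Each outer label $\lambda$ is replaced by a GCI $\lambda^\circ$ over inner symbols such that
$$K\models\lambda^\circ\quad\text{implies}\quad F[K,r]\models\lambda\qquad\text{for all states }(K,r).\tag{$*$}$$

Let $\lambda=(C\sqsubseteq D)$. All nodes other than $\Omega$ have the same color $\chi$. Let $Y$ be the set of those nodes that belong to $C^{F^+}$. It is nonempty, since $\lambda$ is not harmless. By Lemma 13, $\lambda$ holds in $F[K,r]$ iff
$$r\notin(C_\chi)^K,\quad\text{or}\quad Y\subseteq D^{F^+}\text{ and }r\in(D_\chi)^K.$$

Let $\Lambda$ consist of the new labels of the remaining premises. Let $(K,r)$ be the canonical model of $\Lambda$ and $A'\sqcap C_\chi$.

- If $r\in B'^K$, put $\lambda^\circ:=(A'\sqcap C_\chi\sqsubseteq B')$.
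- Otherwise, $(K,r)$ is a state. All original premises hold in $F[K,r]$, by (F1), by $(*)$, or because they are harmless. So $\lambda$ holds there, which gives $Y\subseteq D^{F^+}$ and $r\in(D_\chi)^K$. Put $\lambda^\circ:=(A'\sqcap C_\chi\sqsubseteq D_\chi)$.

In both cases, $\Lambda\models\lambda^\circ$ and $(*)$ holds. At the sink, $C_\chi=\top$ and $Y\not\subseteq B^{F^+}$, so the first case applies. We obtain a tree $d$-proof of $A'\sqsubseteq B'$ from $\mathcal T'$ whose leaves are the remaining ones. ∎

The second extraction loses a constant factor, but applies to many more frames. Call an outer consequence $C\sqsubseteq D$ *light* if, for every closed frame $F$ graded by at most three colors and every node $y$,
$$y\in C^{F^-}\quad\text{implies}\quad y\in D^{F^+}.$$
Informally, a light consequence cannot create a gate edge, activate it, and then draw further conclusions from it.

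**Lemma 15.** *An outer consequence that has a tree $d$-proof with fewer than $U/\kappa$ $\alpha$-leaves is light.*

*Proof.* Fix such a proof and a closed frame $F$ graded by at most three colors. The *tests* of an outer label $C\sqsubseteq D$ are the at most six concepts $C_\chi$ and $D_\chi$. By Lemma 13, the truth of the label in $F[K,r]$ depends only on which of its tests hold at $r$.

For an outer vertex $v$, let $\mathcal X_v$ consist of $B'$ and the tests of $v$ and of its outer premises. Then $|\mathcal X_v|\le6(d+1)+1=\kappa$. Let $\Lambda_v$ be the set of inner premises of $v$.

Start with $E:=A'$. As long as there are $v$ and $X\in\mathcal X_v$ with
$$\Lambda_v\models E\sqsubseteq X\quad\text{and}\quad\emptyset\not\models E\sqsubseteq X,$$
replace $E$ by $E\sqcap X$. Each pair $(v,X)$ is used at most once.

Alongside, we build a tree $d$-proof of $A'\sqsubseteq E$ from $\mathcal T'$. A replacement needs one copy of the subtrees for $\Lambda_v$, a step deriving $E\sqsubseteq E\sqcap X$, and a transitivity step. The subtrees for different $\Lambda_v$ are disjoint, and each is copied at most $\kappa$ times. The resulting proof thus has fewer than $U$ $\alpha$-leaves. It follows that $\emptyset\not\models E\sqsubseteq B'$ for the final $E$, so the canonical model $(K_0,r_0)$ of $\emptyset$ and $E$ is a state.

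We show by induction that all outer labels hold in $F[K_0,r_0]$. For leaves, this is because $F$ is closed. For any other outer vertex $v$, let $(K,r)$ be the canonical model of $\Lambda_v$ and $E$. Since no further replacement is possible, $r$ and $r_0$ agree on $\mathcal X_v$. Hence $(K,r)$ is a state, and the outer premises of $v$ hold in $F[K,r]$ by induction. The inner premises hold there by (F1). So the label of $v$ holds in $F[K,r]$, and therefore in $F[K_0,r_0]$.

The claim now follows from the homomorphisms $F^-\to F[K_0,r_0]\to F^+$. ∎

### A.3 Properties of Light Consequences

A frame $N$ is *blocked* if some homomorphism $F_0^+\to N^+$ maps $x_0$ to a node that is not in $B$ and has no $f_{d-1}$-edge. The frames $F_1$ and $J_0,\dots,J_{d-2}$ are blocked. The next two lemmas will show that at least $d$ light consequences are needed to exclude all blocked frames.

**Lemma 16.** *Let $C\sqsubseteq D$ be light.*

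1. *If it fails in $J_m^+$ with $m\ge1$, then $C$ has conjuncts $A$ and $\exists f_m.E$ for some $E$, and no conjunct $\exists f_{m'}.E'$ with $m'>m$.*
2. *If it fails in $J_0^+$, then $\emptyset\models C\sqsubseteq\exists s.\exists e.\top$.*

*Proof.* In both cases, the failure is at $x$, which has no incoming edges. We modify $J_m$ into a closed frame $F$ with a homomorphism $F^+\to J_m^+$ that fixes $x$. Each such $F$ will be graded by giving its at most three nodes different colors. Since $D$ fails at $x$ in $F^+$, lightness implies that $C$ fails at $x$ in $F^-$.

For the first claim, the only axiom violated in $J_m$ is (9) with index $m$. We can close the frame by removing $x$ from $A$, or by making its $f_m$-edge pending. So $C$ has both stated conjuncts. Larger indices are excluded because $C$ holds at $x$ in $J_m^+$.

For the second claim, the only violated axiom is (8). Redirect the $s$-edge of $x$ to a new node with all outer concept names, with $\Omega$ as its successor for $s,c,u$, and with all gates active except for a pending $e$-edge. This frame is closed. Hence $C$ has a conjunct $\exists s.E$ in which $E$ has a conjunct $\exists e.E'$. ∎

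The following lemma is the only place where we use that $w$ is not accepted.

**Lemma 17.** *Let $\mu$ be light and fail in $F_1^+$. Then $\mu$ holds in $N^+$ for some blocked frame $N$ in which no node of $A$ other than $\Omega$ has an edge for any of $f_1,\dots,f_{d-1}$.*

*Proof.* Let $\mu=(C\sqsubseteq D)$. If $\mu$ holds in $J_0^+$, take $N:=J_0$. Otherwise, $D$ has a conjunct $B$ or $\exists f_m.E$ by (F2), and $C$ implies $\exists s.\exists e.\top$ by Lemma 16. As $\mu$ fails in $F_1^+$, the concept $C$ holds there at some $x_i$ with $i\ge1$. Put $p_l:=(i+l-1)\bmod2$.

*Pieces.* The *pieces of depth $0$* of a concept are its conjuncts that are not of the form $\exists s.E$. Its *pieces of depth $l+1$* are the pieces of depth $l$ of the fillers of its conjuncts $\exists s.E$. Along an $s$-path on which every node has exactly one $s$-successor, a concept holds at the first node iff each piece of depth $l$ holds $l$ steps further on.

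Each piece of $C$ of depth $l$ holds at $x_{i+l}$. It is therefore a marker, $P$, $W_{p_l}$, or a restriction on $u$, $e$ or $c$. In the tree of a piece $\exists c.E$, every $c$-descendant has at most one tile, and this tile has parity $p_l$. A *complete path* in the piece is a nonempty $c$-path from its root that ends in $\mathsf{End}$ and has a tile at every node after the root. Such a path spells a concatenation of blocks.

Call a piece of depth $l$ *bad* if it is $P$ or $W_{p_l}$, or if it is a $c$-restriction that contains $W_{p_l}$ or a complete path with unreachable output. Let $j$ be the least depth of a bad piece of $C$, with $j=\infty$ if there is none.

*A closed frame $H$ that bounds $D$.* For $p\in\{0,1\}$, let $\Omega_p$ have all outer concept names, a $c$-loop, an $s$-edge to $\Omega_{1-p}$, and a $u$-edge to $\Omega$. It has edges for all gates, and these are pending exactly for the tiles of parity $1-p$.

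The frame $H$ has an $s$-path $y_0,y_1,\dots$, where $y_l:=\Omega_{p_l}$ for $l\ge j$. For $l<j$, the node $y_l$ is new. It has an active $e$-edge and a $u$-edge to $\Omega$. If $j<\infty$, it is also in $S$ and has an active $f_1$-edge. For every piece $\exists c.E$ of depth $l$, it has a $c$-edge to a copy of the $c$-tree of $E$, with active tile edges. We *extend* these trees by adding

- the pending tile edges required by (5),
- an active $e$-edge at each node, and
- the name $S$ at the least set of nodes that satisfies (6) and (7) within the trees.

The frame $H$ is closed. All right-hand sides hold at $\Omega$, $\Omega_0$ and $\Omega_1$. At the other nodes, (1)–(4), (9) and (10) do not apply, and (5) and (6) hold by construction. So do (7) and (8), except possibly on the $s$-path when $j=\infty$. In that case, (7) could apply at $y_l$ only if a piece contained a complete path with output in $\checkmark^+$. As $w$ is not accepted, this piece would be bad. Axiom (8) does not apply either, since no $y_l$ is in $S$.

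Give $y_l$ and its trees the color $p_l$, and give $\Omega$ a third color. This is a grading. Every piece of $C$ of depth $l$ holds at $y_l$ in $H^-$. By lightness, $D$ holds at $y_0$ in $H^+$. If $j$ were infinite, then $y_0$ would have neither $B$ nor an $f_m$-edge. Hence $j<\infty$.

*The frame $N$.* Choose $k\in\{0,1\}$ with $k\not\equiv i\pmod2$. In $F_1$, redirect the $s$-edge of $x_{k+j}$ to $\Omega$, and discard the rest of the spine with its trees. To each $x_m$ with $k<m\le k+j$, add the name $S$, edges for $e$ and $f_1$, and $c$-edges to the roots of all extended trees of $H$. The resulting frame $N$ is blocked, since the discarded part can be mapped to $\Omega$. Its only node in $A$ other than $\Omega$ is $x_0$, which has no $f_m$-edges.

It remains to check $\mu$ at the nodes of $N^+$ other than $\Omega$.

At the nodes of the $c$-trees, $C$ fails because they have no $s$-successors. If $k=1$, then $C$ also fails at $x_0$, because $x_1$ has no $e$-edge.

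For $k<m\le k+j$, the concept $D$ holds at $x_m$. Indeed, a piece of $D$ of depth $l$ holds at $y_l$ in $H^+$. If $m+l\le k+j$, then $l<j$, and $x_{m+l}$ has all names, gate edges, and $c$- and $u$-successors of $y_l$. Otherwise, the $l$-th $s$-successor of $x_m$ is $\Omega$, and (F2) applies.

Finally, we show that $C$ fails at $x_k$. Take a bad piece of depth $j$, put $p:=p_j$, and suppose that the piece holds at $x_{k+j}$. The numbers $k+j$ and $i+j$ have different parities. So the piece is not $P$, and $W_p$ occurs neither at $x_{k+j}$ nor in any $c$-tree attached to it. The piece therefore has a complete path $\beta$ with unreachable output. This path is matched in one of the following places.

- *The original tree below $x_{k+j}$, where $k+j\ge1$.* This tree has no tiles of parity $p$, so the match is impossible.
- *The original path below $x_0$.* Then the output of $\beta$ is some $w\square^n$, which is reachable.
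- *An extended tree.* Extension adds tiles only at nodes that already have one, and never adds $\mathsf{End}$. So the match follows a complete path $\beta'$ of a piece that is not bad, and the output of $\beta'$ is reachable. If that piece has parity $p$, then $\beta=\beta'$. Otherwise, the tiles of $\beta$ were added by (5), so the input of $\beta$ is the output of $\beta'$. As $\beta$ is a concatenation of blocks, its output is reachable in both cases.

Each case is contradictory. Hence $\mu$ holds in $N^+$. ∎

### A.4 Proof of Lemma 7

Suppose that a tree $d$-proof of $A\sqsubseteq B$ from $\mathcal T$ has fewer than $(1+\delta)U$ $\alpha$-leaves. Call a vertex *heavy* if it is outer and its subtree has at least $\delta U$ $\alpha$-leaves. By Lemma 14, the sink is heavy, and no heavy vertex is harmless for $F_0$, $F_h$ or $F_{f_{d-1}}$.

Choose a heavy vertex $v$ without heavy premises, and let $C\sqsubseteq D$ be its label. It is not a leaf, since $\alpha$ is inner. By Lemma 15, its outer premises are light.

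*The label of $v$ fails in $N^+$ for every blocked frame $N$.* For each $g\in\{h,f_{d-1}\}$, the label fails at $x$ in some $F_g[K,r]$. By (F2), $D$ has a conjunct $B$ or $\exists g.E$. Since the label is not harmless for $F_0$, the concept $C$ holds at some node of $F_0^+$.

If this node were not $x_0$, then $C$ would contain none of $A$, $B$ and $h$. The one-element interpretation in which exactly these three symbols are empty is a model of $\mathcal T$. It would satisfy $C$ but not $D$, which is impossible. So $C$ holds at $x_0$, and hence at its image in any blocked frame. The conjunct $B$ or $\exists f_{d-1}.E$ of $D$ fails there.

*The vertex $v$ has an inner premise.* Otherwise, its subtree would have fewer than $d\delta U=U/\kappa$ $\alpha$-leaves, and its label would be light. As the label fails in $J_0^+$, Lemma 16 would give $x_0$ an $s$-successor with an $e$-edge in $F_0$. There is no such successor.

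*The vertex $v$ has $d$ outer premises.* Inner premises hold in every $N^+$ by (F1). So, for every blocked frame $N$, some outer premise fails in $N^+$. For $1\le m\le d-2$, choose a premise $\mu_m$ that fails in $J_m^+$. Choose a premise $\mu$ that fails in $F_1^+$, let $N$ be the frame that Lemma 17 provides for $\mu$, and choose a premise $\mu'$ that fails in $N^+$. Then $\mu'\ne\mu$.

By Lemma 16, the $\mu_m$ are pairwise distinct, and each can fail only at a node of $A$ that has an $f_m$-edge. In $F_1$ and in $N$, the only such node is $\Omega$. Thus every $\mu_m$ holds in both $F_1^+$ and $N^+$, and differs from $\mu$ and $\mu'$.

Altogether, $v$ has at least $d+1$ premises, a contradiction. ∎
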